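\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ALG}{\textsc{Prefix-Greedy}}
\newcommand{\GREEDY}{\textsc{Greedy}}
\DeclareMathOperator{\tr}{tr}

\title{A Staircase of Approximation Thresholds for\\ Robust Non-Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider choosing $k$ elements that keep a monotone set function large after the worst-case deletion of $\tau$ of them. Bogunovic, Zhao and Cevher obtained an asymptotic factor for this problem that involves only the submodularity ratio $\gamma$ and the bipartite subadditivity ratio $\theta$, but it holds under assumptions on further parameters. We determine what $\gamma$ and $\theta$ guarantee on their own. For every $\gamma<1$, the answer is a staircase with steps at $\tau=k^{1/2},k^{2/3},k^{3/4},\dots$. Between $k^{1-1/(L-1)}$ and $k^{1-1/L}$, no algorithm with polynomially many queries beats $1/(\theta^{-1}+\dots+\theta^{-(L-1)}+2\theta^{-L})$. For subadditive objectives these values are $1/3,1/4,1/5,\dots$. A new algorithm, \ALG, matches the bound up to a factor that is at least $1-e^{-\gamma}$ and tends to $1$ exponentially fast in $L$. If $O(k)$ elements may be returned, the bound is the exact threshold. In the linear regime $\tau=ck$, no constant factor exists. For subadditive objectives the best ratio there is $\Theta(1/\log k)$ when $c<\gamma$, and it is polynomially small when $c>\gamma$. As an application, we obtain curvature-free robust guarantees for Gaussian process variance reduction and Bayesian A-optimal design.
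\end{abstract}

\section{Introduction}

Selecting features, sensors or experiments often amounts to maximizing a normalized monotone function $f:2^V\to\mathbb{R}_+$ over sets of size $k$, where $|V|=n\ge k$. If up to $\tau$ of the selected elements can be lost, the task becomes
\begin{equation}\label{eq:problem}
\OPT:=\max_{S\subseteq V,\,|S|\le k}R_\tau(S),\qquad R_\tau(S):=\min_{E\subseteq S,\,|E|\le\tau}f(S\setminus E).
\end{equation}
The objectives in these applications are usually not submodular. For such objectives, Bogunovic, Zhao and Cevher~\cite{bzc} proved the asymptotic factor
\begin{equation}\label{eq:bzc}
\theta\,\frac{1-e^{-\gamma}}{2-e^{-\gamma}},
\end{equation}
where $\gamma$ is the submodularity ratio and $\theta$ is the bipartite subadditivity ratio. They also gave a bound for the linear regime $\tau=ck$.

Both results rely on two more parameters, the superadditivity ratio $\check\nu$ and the inverse curvature $\check\alpha$. The factor in the main theorem of~\cite{bzc} is at most $\check\nu(1-\check\alpha)k/\tau$, and $k$ redundant elements can already force $\check\nu=O(1/k)$. At the other extreme, if $\check\nu$ is a constant, then $f$ is within a constant factor of a modular function, and the $k$ best singletons give a $\gamma\check\nu$-approximation. This leaves a basic question: \emph{how much robustness do $\gamma$ and $\theta$ provide by themselves?}

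\textbf{Background and related work.}
Problem~\eqref{eq:problem} is due to Krause et al.~\cite{krause}. For submodular $f$, Orlin et al.~\cite{osu} obtained the factor $0.387$ for $\tau=o(\sqrt k)$, and Bogunovic et al.~\cite{pro} extended it to $\tau=o(k/\log^3k)$. Both algorithms combine many disjoint greedy solutions, called buckets.

Without deletions, \GREEDY\ achieves $1-e^{-\gamma}$~\cite{dk}, which is optimal given only $\gamma$~\cite{harshaw}. The ratio $\theta$ was introduced by Khanna et al.~\cite{khanna} and put in its present form in~\cite{bzc}. Tzoumas et al.~\cite{tzoumas} allow any number of deletions, with a factor that requires bounded total curvature and hence approximate modularity. Feldman and Ward~\cite{fw} recently showed that \GREEDY\ has no constant factor over matroids for any $\gamma<1$. We find a similar discontinuity at $\gamma=1$, for all algorithms. Deletion-robust summaries~\cite{kazemi,duetting} address a different model, in which the solution is recomputed after the deletions.

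We use the buckets of~\cite{osu,pro}, the splitting argument of~\cite{bzc}, and geometric thresholds as in~\cite{bv}. Our lower bounds hide a random set from the oracle, following Svitkina and Fleischer~\cite{sf}.

\textbf{Main contributions:}
\begin{itemize}
\item We give an algorithm for Problem~\eqref{eq:problem} whose guarantee depends on $f$ only through $\gamma$ and $\theta$. It is a constant whenever $\tau\le k^{1-\Omega(1)}$.
\item We prove a lower bound that nearly matches this constant, and matches it exactly if the budget may be exceeded by a constant factor. The threshold drops at each $\tau=k^{1-1/L}$ and does not depend on $\gamma\in(0,1)$ (Theorem~\ref{thm:main}).
\item We show that no constant factor is possible in the linear regime. For subadditive objectives, we show that $\gamma$ is the critical fraction of deletions: the loss is logarithmic below it and polynomial above it (Theorem~\ref{thm:linear}).
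\item We bound $\gamma$ and $\theta$ for variance reduction. This gives constant factors on instances where $\check\nu$ and $1-\check\alpha$ both tend to zero.
\end{itemize}

\section{Preliminaries}

\textbf{Set function ratios.}
We write $f(\Omega|A)=f(A\cup\Omega)-f(A)$ and $f(e|A)=f(\{e\}|A)$.

\begin{definition}[\cite{dk,khanna,bzc}]
For $\gamma,\theta\in(0,1]$, the class $\F(\gamma,\theta)$ consists of the monotone functions with $f(\emptyset)=0$ such that, for all disjoint $A,B\subseteq V$,
\[
\sum_{e\in B}f(e|A)\ge\gamma f(B|A)\qquad\text{and}\qquad f(A)+f(B)\ge\theta f(A\cup B).
\]
\end{definition}

The case $\theta=1$ is subadditivity. By the first condition and monotonicity, all $A,Q\subseteq V$ satisfy
\begin{equation}\label{eq:basic}
f(Q)\le f(A)+\frac1\gamma\sum_{e\in Q\setminus A}f(e|A).
\end{equation}
Our bounds are expressed through the sequence
\[
\Gamma_0(\theta)=1,\qquad\Gamma_{j+1}(\theta)=\frac{1+\Gamma_j(\theta)}{\theta}.
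\]
We abbreviate $\Gamma_j=\Gamma_j(\theta)$. For $j\ge1$ we have $\Gamma_j=\theta^{-1}+\dots+\theta^{-(j-1)}+2\theta^{-j}$, which equals $j+1$ when $\theta=1$.

\textbf{Oracle model.}
A ratio $\rho$ is \emph{achievable} if some algorithm with $\mathrm{poly}(n)$ value queries returns, for every $f\in\F(\gamma,\theta)$ and with probability at least $1/2$, a set $S$ with $|S|\le k$ and $R_\tau(S)\ge\rho\,\OPT$. The parameters $\gamma$ and $\theta$ are fixed and known. Asymptotic statements are for $k\to\infty$ and are uniform in $f$ and $n$. We denote an optimal set in~\eqref{eq:problem} by $O$.

We assume that \GREEDY\ never runs out of elements. This can be arranged by adding dummy elements that do not affect $f$ and dropping them from the output.

\textbf{Greedy guarantee.}

\begin{lemma}[\cite{dk}]\label{lem:greedy}
If $G$ is obtained by $\ell$ steps of \GREEDY\ on $U\subseteq V$, then $f(G)\ge(1-e^{-\gamma\ell/k})f(Q)$ for every $Q\subseteq U$ with $|Q|\le k$.
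\end{lemma}

\section{Algorithm and its Guarantees}

\ALG\ (Algorithm~\ref{alg}) builds two sets. The first, $S_0$, is a union of buckets, each of which withstands the deletion of a $p$-fraction of its elements. Unlike in~\cite{osu,pro}, the size of a bucket is not fixed in advance. It is read off from the observed greedy gains. The second set, $S_1$, comes from one more greedy run. This run may be longer than the budget, in which case it is subsampled.

\begin{algorithm}[h]
\caption{\ALG}\label{alg}
\begin{algorithmic}[1]
\Require $V,k,\tau,\gamma,\theta$; reals $p\in(0,1)$ and $b>1$ with $\theta':=\theta-pb/\gamma>0$; integers $1\le s\le m$ with $ps<1$ and $\tau/p+m\le k$; integers $J,\ell\ge0$
\State $S_0\gets\emptyset$
\While{$|S_0|<\tau/p$}
\State $S_0\gets S_0\cup\textsc{Bucket}(V\setminus S_0)$
\EndWhile
\State $k'\gets k-|S_0|$
\State $G\gets\GREEDY(\max\{\ell,k'\},\,V\setminus S_0)$
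\State \textbf{if} $\ell\le k'$ \textbf{then} $S_1\gets G$ \textbf{else} $S_1\gets$ the set of $k'$ independent uniform draws from $G$
\State \Return $S=S_0\cup S_1$
\end{algorithmic}
\end{algorithm}

The subroutine $\textsc{Bucket}(U)$ runs \GREEDY\ on $U$ for $m$ steps. Let $G_t$ be the set of its first $t$ elements, and let $\delta(t)=f(G_{t+1})-f(G_t)$. For $0\le i\le J$, define
\[
d_i=\frac{f(G_s)}{s\,b^i},\qquad t_i=\min\big(\{t<m:\delta(t)\le d_i\}\cup\{m\}\big),\qquad g_i=f(G_{t_i}).
\]
The subroutine assigns \emph{scores} to $J+1$ prefixes. The prefix $G_s$ has score $f(G_s)$. For $0\le i<J$, the prefix $G_{t_{i+1}}$ has score
\[
\begin{cases}
\theta'(1-1/b)(g_{i+1}-g_i)&\text{if }\theta=1\text{ and }s=1,\\
\theta'g_{i+1}-g_i&\text{otherwise.}
\end{cases}
\]
A prefix of highest score is returned, with ties resolved in favor of $G_s$. Buckets are therefore nonempty, and $|S_0|<\tau/p+m$. For $\ell=O(k)$, the algorithm makes $O(nk^2)$ queries.

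\subsection{Approximation guarantee}

Throughout this section, $f\in\F(\gamma,\theta)$.

\textbf{Intermediate results.}
The first lemma restates the splitting argument of~\cite[Lemma~3]{bzc}.

\begin{lemma}\label{lem:split}
$\theta\,\OPT\le R_\tau(S_0)+f(O\setminus S_0)$.
\end{lemma}

\begin{proof}
Let $E\subseteq S_0$ attain $R_\tau(S_0)$. Then $\OPT\le f(O\setminus E)$, and $O\setminus E$ is the disjoint union of $O\setminus S_0$ and a subset of $S_0\setminus E$.
\end{proof}

The key lemma says that a score is a certificate of robustness. If a deletion destroys a prefix, the deleted set must itself be valuable, and the earlier greedy gains limit how valuable it can be.

\begin{lemma}\label{lem:score}
Let $B$ be one of the scored prefixes. If $|E\cap B|\le p|B|$, then $f(B\setminus E)$ is at least the score of $B$.
\end{lemma}

\begin{proof}
For $B=G_s$, we have $E\cap B=\emptyset$ because $ps<1$. If $d_0=0$, all scores vanish. So assume $d_0>0$, let $B=G_{t_{i+1}}$, and put $w=f(B\setminus E)$. For $l\le i$, let $e_l=|E\cap(G_{t_{l+1}}\setminus G_{t_l})|$. We claim that
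\begin{equation}\label{eq:block}
\theta g_{l+1}\le w+g_l+e_ld_l/\gamma.
\end{equation}
This is trivial if $t_l=t_{l+1}$. Otherwise $t_l<m$, so every element of $U$ has marginal gain at most $d_l$ on $G_{t_l}$. By~\eqref{eq:basic}, $f(G_{t_{l+1}}\cap E)\le g_l+e_ld_l/\gamma$. Also $f(G_{t_{l+1}}\setminus E)\le w$. The definition of $\theta$ now gives~\eqref{eq:block}.

Each of the first $t_{i+1}$ greedy steps gains more than $d_i/b$. Hence $e_id_i\le p\,t_{i+1}d_i\le pb\,g_{i+1}$. Inequality~\eqref{eq:block} with $l=i$ then yields $w\ge\theta'g_{i+1}-g_i$.

Now suppose $\theta=s=1$, so that $t_0=0$, and write $\Delta_l=g_{l+1}-g_l$. By~\eqref{eq:block}, $e_l\ge\gamma(\Delta_l-w)/d_l$. As before, $t_{l+1}-t_l\le b\Delta_l/d_l$. Therefore
\[
0\ge\sum_{l\le i}\big(e_l-p(t_{l+1}-t_l)\big)\ge\gamma\sum_{l\le i}\frac{\theta'\Delta_l-w}{d_l}\ge\frac{\gamma}{d_i}\Big(\theta'\Delta_i-\frac{w}{1-1/b}\Big).\qedhere
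\]
\end{proof}

It follows that the robust value of $S_0$ controls the sets that lie outside it.

\begin{lemma}\label{lem:outside}
Let $\Lambda=J/(\theta'(1-1/b))$ if $\theta=s=1$, and let $\Lambda=\Gamma_J(\theta')$ otherwise. Every $Q\subseteq V\setminus S_0$ satisfies
\[
f(Q)\le\Big[\Big(1+\frac{|Q|}{\gamma m}\Big)\Lambda+\frac{|Q|}{\gamma s b^J}\Big]R_\tau(S_0).
\]
\end{lemma}

\begin{proof}
Let $E$ attain $R_\tau(S_0)$. Since $|E|\le p|S_0|$, some bucket $B$ has $|E\cap B|\le p|B|$. By Lemma~\ref{lem:score}, its score $v$ is at most $R_\tau(S_0)$. Consider the call $\textsc{Bucket}(U)$ that produced $B$. We have $Q\subseteq U$, and all scores in this call are at most $v$.

We first show that $g_J\le\Lambda v$. If $\theta=s=1$, then $g_0=0$, and we sum the $J$ increments. Otherwise, note that $d_0$ is the average of $\delta(0),\dots,\delta(s-1)$. Thus $t_0<s$ and $g_0\le f(G_s)\le v$. The bound follows by induction from $g_{i+1}\le(v+g_i)/\theta'$.

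If $t_J<m$, then~\eqref{eq:basic} gives $f(Q)\le g_J+|Q|d_J/\gamma$, where $d_J\le v/(sb^J)$. If $t_J=m$, then some $t<m$ has $\delta(t)\le g_J/m$, and~\eqref{eq:basic} gives $f(Q)\le g_J(1+|Q|/(\gamma m))$.
\end{proof}

The last lemma shows that subsampling a highly robust set interpolates between two robust values. Its proof is in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:sample}
Let $S_0$ and $G$ be disjoint sets with $|G|=\ell$, and let $1\le q\le\ell$ be an integer. Put $v_0=R_\tau(S_0)$ and $v_1=R_{\tau+q}(G)$. Let $S_1$ consist of $k'$ independent uniform draws from $G$. For $\epsilon\in(0,1)$ and $\alpha=(1-\epsilon)\gamma k'/\ell$,
\[
\Pr\Big[R_\tau(S_0\cup S_1)<\frac{v_0+\alpha v_1}{1+\alpha}\Big]\le(|S_0|+\ell+1)^\tau\exp\Big(-\frac{\epsilon^2qk'}{2\ell}\Big).
\]
\end{lemma}

\textbf{Main result.}
We combine these lemmas in Appendix~\ref{app:alg}. The lower bounds are proved in Appendix~\ref{app:lower}. They rest on the fact that a minimum of two submodular functions with small marginal gains can be smoothed so that its submodularity ratio is arbitrarily close to $1$. This lets us build an instance in which every step of the recursion for $\Gamma_j$ is tight.

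\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$, $\theta\in(0,1]$, an integer $L\ge2$ and $\varepsilon\in(0,1)$. Suppose that
\[
k^{1-\frac1{L-1}+\varepsilon}\le\tau\le k^{1-\frac1L-\varepsilon}.
\]
\begin{itemize}
\item[(i)] With suitable parameters and probability $1-o(1)$, \ALG\ returns a set with $|S|\le k$ and
\[
R_\tau(S)\ge\frac{1-e^{-C}-o(1)}{\Gamma_L}\,\OPT,\qquad C=\max\{\gamma,\ \gamma^2\Gamma_{L-2}\}.
\]
\item[(ii)] A deterministic variant returns $O(k)$ elements with $R_\tau(S)\ge(1-\varepsilon)\OPT/\Gamma_L$.
\item[(iii)] The ratio $(1+\varepsilon)/\Gamma_L$ is not achievable, even by algorithms that may return $O(k)$ elements.
\end{itemize}
Parts (i) and (ii) hold for all $1\le\tau\le k^{1-1/L-\varepsilon}$.
\end{theorem}

When $\tau=k^{1-o(1)}$, the number of steps is unbounded. It is measured by
\[
\lambda:=\frac{\ln k}{\ln(k/\tau)}.
\]

\begin{theorem}\label{thm:linear}
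Fix $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] Let $\theta<1$ and $\varepsilon\in(0,1)$. There is $c_0>0$ such that, for $k^{1-c_0}\le\tau\le c_0k$, the ratio $\theta^{(1+\varepsilon)\lambda}$ is achievable and the ratio $\theta^{(1-\varepsilon)\lambda}$ is not.
\item[(b)] Let $\theta=1$ and fix $c<\gamma$. For $1\le\tau\le ck$, the best achievable ratio is $\Theta(1/\lambda)$.
\item[(c)] Fix $c\in(\gamma,1)$ and let $\tau=\lceil ck\rceil$. Every achievable ratio is at most $k^{-\Omega(1)}$, even for $\theta=1$.
\end{itemize}
The positive statements are attained deterministically by \ALG.
\end{theorem}

\begin{corollary}\label{cor:iff}
Fix $\gamma\in(0,1)$, $\theta\in(0,1]$ and $c<1$, and let $1\le\tau\le ck$. A constant ratio is achievable if and only if $\tau\le k^{1-\Omega(1)}$.
\end{corollary}

\textbf{Interpretation.}
The first values of the threshold $1/\Gamma_L$ are as follows.
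\begin{center}
\begin{tabular}{c|ccc}
$\ln\tau/\ln k$ & $(0,1/2)$ & $(1/2,2/3)$ & $(2/3,3/4)$\\ \hline
general $\theta$ & $\theta^2/(2+\theta)$ & $\theta^3/(2+\theta+\theta^2)$ & $\theta^4/(2+\theta+\theta^2+\theta^3)$\\
$\theta=1$ & $1/3$ & $1/4$ & $1/5$\\
$\theta=1/2$ & $1/10$ & $1/22$ & $1/46$
\end{tabular}
\end{center}
Under the strict budget, the relative gap between (i) and (iii) is $e^{-C}$. It decays exponentially in $L$ for $\theta=1$, and doubly exponentially for $\theta<1$. For $\gamma=0.9$ and $\theta=1/2$, it is below $4\%$ in the second column and below $0.04\%$ in the third. The optimal ratio under the strict budget therefore drops at $\tau=k^{1-1/L}$ for all large $L$. If $\theta<1-e^{-\gamma}$, it drops for every $L\ge2$. In that case the boundary $\tau=\sqrt k$ of~\cite{osu}, which was removed for submodular functions in~\cite{pro}, is a true threshold.

The theorems also show that the additional assumptions in~\cite{bzc} cannot be dropped. For $\theta=1$ and $\gamma>\ln2$, the factor~\eqref{eq:bzc} already exceeds the first threshold $1/3$. For $\tau=ck$ and $\theta<1$, the loss is polynomial, since $\theta^\lambda=k^{-\ln\theta/\ln c}$.

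Finally, the problem is discontinuous at $\gamma=1$. For $\tau=k/\log^4k$, submodular functions admit the factor $0.387$~\cite{pro}. For subadditive functions with any fixed $\gamma<1$, the best ratio is $\Theta(\log\log k/\log k)$.

\section{Applications}

We return to the two applications of~\cite{bzc}. In each, only $\gamma$ and $\theta$ need to be bounded.

\subsection{Robust Support Selection}

For a smooth and strongly concave function with condition number $K$, the support selection objective belongs to $\F(1/K,1/K)$~\cite{elenberg,khanna}. One may wish to select features for several tasks whose utilities saturate, or to add a submodular diversity term. Either change can make $\check\nu$ as small as $O(1/k)$. Neither affects our guarantees.

\begin{proposition}
The class $\F(\gamma,\theta)$ is closed under nonnegative linear combinations. It is also closed under $f\mapsto u\circ f$, for every nondecreasing concave $u$ with $u(0)=0$.
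\end{proposition}

\begin{proof}
Both defining conditions are linear in $f$. A function $u$ as in the statement is subadditive and satisfies $u(tx)\ge tu(x)$ for $t\in[0,1]$. Hence
\[
u(f(A))+u(f(B))\ge u(\theta f(A\cup B))\ge\theta\,u(f(A\cup B)).
\]
The same argument, applied to $x\mapsto u(f(A)+x)-u(f(A))$, gives the condition on $\gamma$.
\end{proof}

\subsection{Variance Reduction in Robust Batch Bayesian Optimization}

Consider a Gaussian process on a finite domain, with kernel $\langle\varphi_x,\varphi_{x'}\rangle$, prior variances $\|\varphi_x\|^2\le k_{\max}$, and noise variance $\sigma^2$. Observing $S$ reduces the total variance on a target set $M$ by
\[
F_M(S)=\tr\big(WA_S(I+A_S)^{-1}\big),\qquad A_S=\sigma^{-2}\sum_{e\in S}\varphi_e\varphi_e^\top,\quad W=\sum_{x\in M}\varphi_x\varphi_x^\top.
\]
The curvature bounds for this objective in an earlier version of~\cite{bzc} were later withdrawn. The following proposition needs no curvature. Its bound on $\gamma$ is known for Bayesian A-optimal design~\cite{harshaw}.

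\begin{proposition}
Suppose that $0<w_{\min}\le y^\top Wy\le w_{\max}$ for all unit vectors $y$ in the span of $\{\varphi_e:e\in V\}$. Then
\[
F_M\in\F\Big(\frac{\sigma^2}{\sigma^2+k_{\max}},\ \frac{w_{\min}}{w_{\max}}\Big).
\]
\end{proposition}

\begin{proof}
Fix one target and disjoint sets $S,\Omega$. The gain of $\Omega$ on $S$ is $z^\top P^{-1}z$. Here $z$ lists the posterior covariances between the target and $\Omega$, and $P$ is $\sigma^2I$ plus the posterior covariance matrix of $\Omega$~\cite{bzc}. This gain is at most $\|z\|^2/\sigma^2$. The individual gains sum to $\sum_ez_e^2/P_{ee}\ge\|z\|^2/(\sigma^2+k_{\max})$. Summing over targets gives the bound on $\gamma$.

Let $h(A)=\tr(A(I+A)^{-1})$. For $A,B\succeq0$, the matrix $(I+A+B)^{-1}$ is dominated by both $(I+A)^{-1}$ and $(I+B)^{-1}$. So $h(A+B)\le h(A)+h(B)$, a case of Rotfel'd's trace inequality. The bound on $\theta$ follows from $w_{\min}h(A_S)\le F_M(S)\le w_{\max}h(A_S)$.
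\end{proof}

The case $W=I$ is Bayesian A-optimal design with an isotropic prior, and it has $\theta=1$. At bounded signal-to-noise ratio, we obtain a constant factor for $\tau\le k^{1-\Omega(1)}$. We obtain $\Omega(1/\log k)$ for any fixed fraction of failures below $\sigma^2/(\sigma^2+k_{\max})$.

The other parameters of~\cite{bzc} degenerate already in dimension two. Take $W=I$, $\sigma=1$, and $k$ copies of each of $(0,1)$ and $(k^{-1/2},1)$. The first group gives $\check\nu\le2/(k+1)$. Its last copy gains at most $k^{-2}$ on the other copies, but at least $1/(15k)$ once the second group is added. Hence $1-\check\alpha\le15/k$.

\section{Conclusion}

The ratios $\gamma<1$ and $\theta$ guarantee a constant factor for robust maximization precisely when $\tau$ is polynomially smaller than $k$, provided that a constant fraction of the set survives. The constant follows an explicit staircase.

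Two gaps remain. Under the strict budget, Theorem~\ref{thm:main} leaves the factor $1-e^{-C}$ undetermined, and this factor matters on the first steps when $\gamma$ is small. For $\theta<1$ and $\tau=ck$, Theorem~\ref{thm:linear} identifies the exponent of the loss only asymptotically as $c\to0$. Our lower bounds concern value oracles, so particular objectives may admit better algorithms.

\begin{thebibliography}{99}

\bibitem{bzc} I.~Bogunovic, J.~Zhao, and V.~Cevher, ``Robust maximization of non-submodular objectives,'' in \emph{AISTATS}, 2018. arXiv:1802.07073.

\bibitem{krause} A.~Krause, H.~B. McMahan, C.~Guestrin, and A.~Gupta, ``Robust submodular observation selection,'' \emph{JMLR}, vol.~9, 2008.

\bibitem{osu} J.~B. Orlin, A.~S. Schulz, and R.~Udwani, ``Robust monotone submodular function maximization,'' in \emph{IPCO}, 2016. arXiv:1507.06616.

\bibitem{pro} I.~Bogunovic, S.~Mitrovi\'c, J.~Scarlett, and V.~Cevher, ``Robust submodular maximization: A non-uniform partitioning approach,'' in \emph{ICML}, 2017.

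\bibitem{dk} A.~Das and D.~Kempe, ``Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection,'' in \emph{ICML}, 2011.

\bibitem{harshaw} C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi, ``Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications,'' in \emph{ICML}, 2019.

\bibitem{khanna} R.~Khanna, E.~R. Elenberg, A.~G. Dimakis, S.~Negahban, and J.~Ghosh, ``Scalable greedy feature selection via weak submodularity,'' in \emph{AISTATS}, 2017.

\bibitem{tzoumas} V.~Tzoumas, A.~Jadbabaie, and G.~J. Pappas, ``Resilient non-submodular maximization over matroid constraints,'' arXiv:1804.01013, 2018.

\bibitem{fw} M.~Feldman and J.~Ward, ``On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm,'' arXiv:2609.05008, 2026.

\bibitem{kazemi} E.~Kazemi, M.~Zadimoghaddam, and A.~Karbasi, ``Deletion-robust submodular maximization at scale,'' arXiv:1711.07112, 2017.

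\bibitem{duetting} P.~D\"utting, F.~Fusco, S.~Lattanzi, A.~Norouzi-Fard, and M.~Zadimoghaddam, ``Deletion robust submodular maximization over matroids,'' in \emph{ICML}, 2022.

\bibitem{bv} A.~Badanidiyuru and J.~Vondr\'ak, ``Fast algorithms for maximizing submodular functions,'' in \emph{SODA}, 2014.

\bibitem{sf} Z.~Svitkina and L.~Fleischer, ``Submodular approximation: Sampling-based algorithms and lower bounds,'' \emph{SIAM Journal on Computing}, vol.~40, 2011.

\bibitem{elenberg} E.~R. Elenberg, R.~Khanna, A.~G. Dimakis, and S.~Negahban, ``Restricted strong convexity implies weak submodularity,'' \emph{Annals of Statistics}, vol.~46, 2018.

\end{thebibliography}

\appendix

\section{Organization of the Appendix}

-- Appendix~\ref{app:alg}: Lemma~\ref{lem:sample} and the positive parts of Theorems~\ref{thm:main} and~\ref{thm:linear}.\\
-- Appendix~\ref{app:lower}: the lower bounds and Corollary~\ref{cor:iff}.

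\section{Proofs of the Approximation Guarantees}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:sample}}

Let $w=(v_0+\alpha v_1)/(1+\alpha)$, so that $w-v_0=\alpha(v_1-w)$. If $v_1\le v_0$, then $w\le v_0$, and the claim follows because $R_\tau$ is monotone. Otherwise put $u=\gamma(v_1-w)/q>0$.

Fix $E\subseteq S_0\cup G$ with $|E|\le\tau$. Every set $A$ with $f(A)<w$ satisfies
\begin{equation}\label{eq:trunc}
\sum_{e\in G\setminus E}\min\{u,f(e|A)\}\ge qu.
\end{equation}
This is clear if at least $q$ of these marginal gains exceed $u$. If fewer do, remove the corresponding elements from $G\setminus E$. The remaining set has value at least $v_1$. By~\eqref{eq:basic}, its marginal gains sum to at least $\gamma(v_1-w)=qu$.

Let $A_t$ consist of $S_0$ and the first $t$ draws, with $E$ removed. Then $f(A_0)\ge v_0$. Define
\[
Y_t=\begin{cases}\min\{1,(f(A_t)-f(A_{t-1}))/u\}&\text{if }f(A_{t-1})<w,\\ 1&\text{otherwise.}\end{cases}
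\]
We have $Y_t\in[0,1]$, and by~\eqref{eq:trunc} its conditional mean given the past is at least $q/\ell$. If $f(A_{k'})<w$, then $u\sum_tY_t<w-v_0$, which means
\[
\sum_tY_t<(1-\epsilon)qk'/\ell.
\]
By the Chernoff bound for adapted sequences, this has probability at most $\exp(-\epsilon^2qk'/(2\ell))$. A union bound over the at most $(|S_0|+\ell+1)^\tau$ choices of $E$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}

Let $\kappa=\lceil\ln^2k\rceil$, and choose
\[
p=\frac{\kappa\tau}{k},\qquad b=\frac1{\kappa p},\qquad s=\lceil1/p\rceil-1,\qquad m=\lceil k/\kappa\rceil,\qquad J=L-2.
\]
These parameters are admissible for large $k$. They give $\theta'=\theta-o(1)$, $|S_0|=o(k)$ and $k'=(1-o(1))k$.

Put $q=\kappa\tau$, $v_0=R_\tau(S_0)$ and $v_1=R_{\tau+q}(G)$. For $|Q|\le\tau+q$, the upper bound on $\tau$ gives
\[
\frac{|Q|}{m}=o(1),\qquad\frac{|Q|}{sb^J}\le\kappa^{O(1)}\frac{\tau^L}{k^{L-1}}=o(1).
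\]
By Lemma~\ref{lem:outside}, every such $Q\subseteq V\setminus S_0$ has $f(Q)\le(1+o(1))\Gamma_{L-2}v_0$. We apply this to the deleted set that attains $v_1$ and obtain
\begin{equation}\label{eq:G}
\theta f(G)\le v_1+(1+o(1))\Gamma_{L-2}v_0.
\end{equation}

Next we choose $\ell$ so that, with probability $1-o(1)$,
\begin{equation}\label{eq:mix}
R_\tau(S)\ge(1-o(1))\frac{v_1+\Gamma_{L-2}v_0}{1+\Gamma_{L-2}}.
\end{equation}
If $\gamma\Gamma_{L-2}\le1$, take $\ell=0$. Then $S=S_0\cup G$, so $R_\tau(S)\ge\max\{v_0,v_1\}$, which implies~\eqref{eq:mix}. Otherwise take $\ell=\lceil\gamma\Gamma_{L-2}k\rceil$ and apply Lemma~\ref{lem:sample} with $\epsilon=(\ln k)^{-1/4}$. Here $\alpha=(1-o(1))/\Gamma_{L-2}$, and the failure probability is
\[
\exp\big(O(\tau\ln k)-\Omega(\tau\ln^{3/2}k)\big)=o(1).
\]

Inequalities~\eqref{eq:G} and~\eqref{eq:mix} give $f(G)\le(1+o(1))\Gamma_{L-1}R_\tau(S)$. In both cases $\gamma|G|/k\ge C-o(1)$. Lemmas~\ref{lem:greedy} and~\ref{lem:split} now yield
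\[
\OPT\le\frac1\theta\Big(1+\frac{(1+o(1))\Gamma_{L-1}}{1-e^{-C}}\Big)R_\tau(S)\le\frac{(1+o(1))\Gamma_L}{1-e^{-C}}\,R_\tau(S).
\]
This proves (i).

For (ii), let $G$ have $\lceil k\ln(2/\varepsilon)/\gamma\rceil$ elements and return all of $S_0\cup G$. Then~\eqref{eq:mix} holds with certainty, and the same calculation applies with $\varepsilon/2$ in place of $e^{-C}$. \qed

\subsection{Proof of the positive parts of Theorem~\ref{thm:linear}}

We take $s=1$, $\ell=0$, $m=\Omega(k)$ and $J=\lceil\ln k/\ln b\rceil$. Lemma~\ref{lem:outside} with $Q=O\setminus S_0$, together with Lemma~\ref{lem:split}, gives $\OPT\le O(\Lambda)R_\tau(S_0)$. It remains to choose $p$, $b$ and $m$.

For (a), let $p=2\tau/k$ and $m=\lfloor k/2\rfloor$, and choose $b$ so that $\theta'=\theta^{1+\varepsilon/3}$. Then $b=\Theta(k/\tau)$. Both $k/\tau$ and $\lambda$ are at least $1/c_0$. For small $c_0$, we therefore have $b>1$ and $J\le(1+\varepsilon/3)\lambda$. Hence
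\[
\Lambda=O\big((\theta')^{-J}\big)=O\big(\theta^{-(1+\varepsilon/3)^2\lambda}\big).
\]
The implied constants do not depend on $c_0$. Since $(1+\varepsilon/3)^2<1+\varepsilon$, they are absorbed when $c_0$ is small enough.

For (b), let $b_0=(\gamma/c)^{1/3}>1$, and take
\[
b=(\gamma k/\tau)^{1/3}\ge b_0,\qquad p=\gamma/b^2,\qquad m=\lfloor(1-1/b_0)k\rfloor.
\]
Then $\tau/p=k/b$, so the budget is respected. Also $\theta'=1-1/b$ and $\ln b=\Omega(\ln(k/\tau))$. Thus $\Lambda=J/(1-1/b)^2=O(\lambda)$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

Each lower bound uses a function $f$ that depends on a random set $X\subseteq V$, and a function $\bar f$ that does not. We will have $n\le\mathrm{poly}(k)$ and the following two properties.
\begin{itemize}
\item[(P1)] For each fixed $T$, $\Pr[f(T)\ne\bar f(T)]\le k^{-\omega(1)}$, uniformly in $T$.
\item[(P2)] For each fixed $S$ of the permitted output size, $\Pr[|S\cap X|>\tau]=o(1)$, uniformly in $S$.
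\end{itemize}
Fix the random bits of an algorithm and run it on $\bar f$. Its queries and its output $S$ are independent of $X$. By (P1) and (P2), with probability $1-o(1)$ the algorithm behaves identically on $f$, and the adversary can delete all of $S\cap X$. In that event,
\begin{equation}\label{eq:hide}
R_\tau(S)\le f(S\setminus X).
\end{equation}
It therefore suffices to show that sets disjoint from $X$ have small value, while $\OPT$ is large with probability $1-o(1)$. Averaging then gives a fixed $X$ on which the algorithm succeeds with probability $o(1)$.

\subsection{The main construction}\label{app:construction}

Fix a constant $\xi>0$, and put
\[
\eta=(\ln k)^{-2},\qquad\beta=(\ln k)^{3/2},\qquad\psi(x)=\min\Big\{1+\frac{2x}\theta,\ \frac{1+x}\theta\Big\}\quad(x\ge0).
\]
The function $\psi$ is concave, and its slopes lie in $[1,2/\theta]$. It satisfies $\psi(0)=1$ and $\psi(\Gamma_j)=\Gamma_{j+1}$.

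\begin{lemma}\label{lem:smooth}
Let $n\le\mathrm{poly}(k)$. Let $F_0$ be normalized, monotone and submodular, with all marginal gains at most $\eta$. For $X\subseteq V$, define
\[
F_1(T)=\psi(F_0(T\cap X))+2\xi,\qquad F=\min\{F_0,F_1\}.
\]
For large $k$, there is $f\in\F(\gamma,\theta)$ with $F\le f\le F+2\xi$ and the following property. Whenever $F_1(T)\ge F_0(T)+\xi$,
\[
f(T)=\bar f(T):=F_0(T)+\eta|T|/n+\xi\,\one[T\ne\emptyset].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $F$ satisfies the condition on $\theta$.}
Let $A,B$ be disjoint. If $F=F_0$ on both sets, the subadditivity of $F_0$ suffices. Otherwise, say $F(A)=F_1(A)$, so that $F(A)\ge1+2\xi+F_0(A\cap X)$. We always have $F(B)\ge F_0(B\cap X)$. Hence
\[
F(A)+F(B)\ge1+2\xi+F_0((A\cup B)\cap X)\ge\theta F_1(A\cup B)\ge\theta F(A\cup B).
\]

\emph{Step 2: a soft minimum is weakly submodular.}
As a nondecreasing concave function of a monotone submodular function, $F_1$ is monotone and submodular. Its marginal gains are at most $2\eta/\theta$. Let $\epsilon=(1-\gamma)/3$ and $D=\epsilon\theta/(2\eta)$, and define
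\[
h=-D^{-1}\ln\big(e^{-DF_0}+e^{-DF_1}\big).
\]
Then $F-D^{-1}\ln2\le h\le F$. Fix disjoint $T,\Omega$. Let $w_0,w_1$ be proportional to $e^{-DF_0(T)},e^{-DF_1(T)}$, with sum $1$. By Jensen's inequality and submodularity,
\[
h(\Omega|T)=-\frac1D\ln\sum_iw_ie^{-DF_i(\Omega|T)}\le\sum_{e\in\Omega}\sum_iw_iF_i(e|T).
\]
Since $-\ln x\ge1-x$ and $DF_i(e|T)\le\epsilon$, we also have
\[
h(e|T)\ge\frac1D\sum_iw_i\big(1-e^{-DF_i(e|T)}\big)\ge(1-\epsilon)\sum_iw_iF_i(e|T).
\]
So $h$ is monotone and has submodularity ratio at least $1-\epsilon$.

\emph{Step 3: removing the dependence on $X$.}
Let $\tilde h(T)=F_0(T)$ if $F_1(T)\ge F_0(T)+\xi$, and let $\tilde h(T)=h(T)$ otherwise. Then $\tilde h(\emptyset)=0$. Because $D=\Theta(\ln^2k)$, for large $k$ we have
\[
0\le\tilde h-h\le e^{-D\xi}/D\le\epsilon\eta/n.
\]
The function $h(T)+\eta|T|/n$ has submodularity ratio at least $1-\epsilon$, and adding any nonempty set of new elements raises it by at least $\eta/n$. Replacing $h$ by $\tilde h$ changes each such increment by a factor in $[1-\epsilon,1+\epsilon]$. Thus $f^\circ(T)=\tilde h(T)+\eta|T|/n$ is monotone, with submodularity ratio at least
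\[
(1-\epsilon)^2/(1+\epsilon)\ge1-3\epsilon=\gamma.
\]
Moreover, $|f^\circ-F|\le\xi/3$ for large $k$.

\emph{Step 4: restoring the condition on $\theta$.}
Let $f(T)=f^\circ(T)+\xi\,\one[T\neq\emptyset]$. The added term is monotone and submodular, so the condition on $\gamma$ is preserved. On nonempty sets, $F+2\xi/3\le f\le F+4\xi/3$. For nonempty disjoint $A,B$, Step~1 gives
\[
\theta f(A\cup B)\le F(A)+F(B)+4\xi/3\le f(A)+f(B).
\]
The condition is trivial if $A$ or $B$ is empty.
\end{proof}

We now define the profile of $F_0$. For $0<\mu\le\theta/2$ and $x\ge0$, let
\[
\phi_0(x)=\min\{\eta x,1\},\qquad\phi_{j+1}(x)=\min\{\eta x,\ \psi(\phi_j(\mu x))\}.
\]
By induction, each $\phi_j$ is concave, nondecreasing and $\eta$-Lipschitz, with $\phi_j(0)=0$ and $\phi_j\le\phi_{j+1}$. In particular,
\begin{equation}\label{eq:profile}
\phi_j(x)\le\psi(\phi_j(\mu x)).
\end{equation}
Since $\Gamma_j\le(2/\theta)^j\le\mu^{-j}$, another induction gives
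\begin{equation}\label{eq:top}
\phi_j(x)=\Gamma_j\qquad\text{whenever }\eta\mu^jx\ge1.
\end{equation}

Let $U$ be a set of $k^2$ elements, each placed in $X$ independently with probability $2\mu$. For a fixed $T$, we have $\mathbb{E}\,e^{-|T\cap U\cap X|}\le e^{-\mu|T\cap U|}$. By Markov's inequality, $|T\cap U\cap X|\ge\mu|T\cap U|-\beta$ with probability at least $1-e^{-\beta}$. In that event,
\begin{equation}\label{eq:typical}
\phi_j(|T\cap U\cap X|)\ge\phi_j(\mu|T\cap U|)-\eta\beta.
\end{equation}
Note that $\eta\beta=o(1)$ and $e^{-\beta}=k^{-\omega(1)}$.

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

The set $U$ accounts for $L-1$ steps of the recursion. A second set $H$ supplies the last step, by making Lemma~\ref{lem:split} tight.

Take $\mu=\eta^2\tau/k$ and $r=\lceil\Gamma_L/\eta\rceil$. Let $V=U\cup H$, where $H$ is disjoint from $U$ and has $\tau+r$ elements. Place each element of $H$ in $X$ independently with probability $1-\eta$. Apply Lemma~\ref{lem:smooth} to
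\[
F_0(T)=\phi_{L-1}(|T\cap U|)+y(T),\qquad y(T)=\min\{\Gamma_L,\ \eta|T\cap H|\}.
\]

\emph{Property (P1).}
Given $T$, fix $\min\{r,|T\cap H|\}$ elements of $T\cap H$, and let $Z$ count those outside $X$. Then $\mathbb{E}\,e^Z\le e^{2\eta r}=O(1)$. So $Z\le\beta$ with probability $1-O(e^{-\beta})$. Because $\eta r\ge\Gamma_L$, this implies $y(T\cap X)\ge y(T)-\eta\beta$. We combine this with~\eqref{eq:typical}, the bounds on the slopes of $\psi$, and~\eqref{eq:profile}:
\[
\psi(F_0(T\cap X))\ge\psi\big(\phi_{L-1}(\mu|T\cap U|)\big)+y(T)-4\eta\beta/\theta\ge F_0(T)-o(1).
\]
Hence $F_1(T)\ge F_0(T)+\xi$ for large $k$, and $f(T)=\bar f(T)$.

\emph{Property (P2).}
Since $\tau\ge k^\varepsilon$, we have $r=o(\eta\tau)$, and $|H\setminus X|\ge\eta\tau/2$ with probability $1-o(1)$. In that event, $|H\cap X|\le\tau-\eta\tau/4$. For $|S|=O(k)$, the mean of $|S\cap U\cap X|$ is $O(\eta^2\tau)$. By Markov's inequality, this quantity is at most $\eta\tau/4$ with probability $1-o(1)$.

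\emph{The gap.}
Every set disjoint from $X$ has value at most $\psi(0)+4\xi=1+4\xi$.

The mean of $|U\cap X|$ is $2\eta^2\tau k$, so $|U\cap X|\ge k$ with probability $1-o(1)$. Select $H$ together with $k-|H|$ elements of $U\cap X$. After any $\tau$ deletions, the remaining set $T$ has at least $r$ elements of $H$, so $F_0(T)\ge\Gamma_L$. It also has at least $k/2$ elements of $U\cap X$. The lower bound on $\tau$ gives $\eta\mu^{L-1}k/2\ge1$ for large $k$. By~\eqref{eq:top}, $F_1(T)\ge\psi(\Gamma_{L-1})=\Gamma_L$.

Thus $\OPT\ge\Gamma_L$. Choosing $\xi<\varepsilon/4$ and using~\eqref{eq:hide} completes the proof. \qed

\subsection{Proof of the negative parts of Theorem~\ref{thm:linear}(a), (b), and of Corollary~\ref{cor:iff}}

Fix any $c<1$ and suppose that $\sqrt k\le\tau\le ck$. Use the construction of Appendix~\ref{app:construction} with
\[
V=U,\qquad\xi=\frac14,\qquad\mu=\frac{\theta\tau}{4k},\qquad j=\Big\lfloor\frac{\ln(\eta(k-\tau))}{\ln(1/\mu)}\Big\rfloor,\qquad F_0(T)=\phi_j(|T|).
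\]
By~\eqref{eq:profile} and~\eqref{eq:typical}, each fixed $T$ satisfies $\psi(F_0(T\cap X))\ge F_0(T)-2\eta\beta/\theta$ with probability at least $1-e^{-\beta}$. This gives (P1). For $|S|\le k$, the mean of $|S\cap X|$ is at most $\tau/2$, so the Chernoff bound gives (P2).

Sets disjoint from $X$ have value at most $2$. With probability $1-o(1)$ we have $|X|\ge k$, and by~\eqref{eq:top} any $k$ elements of $X$ have robust value at least $\Gamma_j$. Therefore
\begin{equation}\label{eq:general}
\text{no ratio above }2/\Gamma_j\text{ is achievable.}
\end{equation}

In (a), we have $j\ge(1-\varepsilon/2)\lambda$ for small $c_0$ and large $k$. Since $\Gamma_j\ge\theta^{-j}$ and $\lambda\ge1/c_0$, this gives $2/\Gamma_j<\theta^{(1-\varepsilon)\lambda}$ when $c_0$ is small enough.

For every $\theta$, we have $\Gamma_j\ge j+1=\Omega(\lambda)$. So~\eqref{eq:general} bounds the ratio by $O(1/\lambda)$. When $\tau<\sqrt k$, we have $\lambda<2$ and this bound is trivial. This proves (b), and it rules out a constant ratio whenever $\lambda$ is unbounded.

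Finally, $\lambda$ is bounded exactly when $\tau\le k^{1-\Omega(1)}$. In that case Theorem~\ref{thm:main}(i) applies with a fixed $L$, which proves Corollary~\ref{cor:iff}. \qed

\subsection{Proof of Theorem~\ref{thm:linear}(c)}

Fix $\pi\in(\gamma,c)$, and choose $a\in(0,1)$ so small that $8^a/(1-a)\le1/\gamma$. Let $n=\lceil2k/\pi\rceil$, and place each element in $X$ independently with probability $\pi$. With $N=k^{2/3}$, define
\[
z(T)=|T|-\frac{|T\cap X|}\pi,\qquad\chi(x)=\Big(\frac N{\max\{N,|x|\}}\Big)^a,\qquad w(z)=\int_0^z\chi(x)\,dx.
\]
Since $|z(T)|\le n/\pi$, we have
\[
|w(z(T))|\le\Delta:=\frac{N^a(n/\pi)^{1-a}}{1-a}=O(k^{1-a/3}).
\]
Let
\[
f^\circ(T)=\frac{|T\cap X|}\pi+w(z(T)),\qquad f(T)=f^\circ(T)+3\Delta\,\one[T\ne\emptyset].
\]
The function $f^\circ$ is normalized and lies within $\Delta$ of a modular function. Hence $f$ is subadditive.

\emph{The submodularity ratio.}
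It suffices to consider $f^\circ$. Fix $T$ and write $z=z(T)$. Since $0<\chi\le1$, a new element of $X$ has marginal gain in $[1,1/\pi]$ on every set. A new element outside $X$ has marginal gain $w(z+1)-w(z)\ge2^{-a}\chi(z)$ on $T$. In particular, $f^\circ$ is monotone.

We claim that for every $t>0$,
\begin{equation}\label{eq:avg}
w(z+t)-w(z)\le\frac{4^a}{1-a}\,t\,\chi(z).
\end{equation}
If $|z|\le N$, then $\chi(z)=1$ and the claim is clear. If $|z|>N$ and $t\le|z|/2$, then $\chi\le2^a\chi(z)$ on $[z,z+t]$. If $|z|>N$ and $t>|z|/2$, the left side is at most
\[
\int_{-t/2}^{t/2}\Big(\frac N{|x|}\Big)^adx=\frac{t\,(2N/t)^a}{1-a}\le\frac{4^a}{1-a}\,t\,\chi(z).
\]

Now add a set $\Omega$, disjoint from $T$, starting with its elements outside $X$. By~\eqref{eq:avg},
\[
f^\circ(\Omega|T)\le\frac{8^a}{1-a}\sum_{e\in\Omega\setminus X}f^\circ(e|T)+\frac1\pi\sum_{e\in\Omega\cap X}f^\circ(e|T)\le\frac1\gamma\sum_{e\in\Omega}f^\circ(e|T).
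\]
Thus $f\in\F(\gamma,1)$.

\emph{The gap.}
If $|z(T)|\le N$, then $f(T)=\bar f(T):=|T|+3\Delta\,\one[T\ne\emptyset]$. By Hoeffding's inequality, this condition fails with probability $\exp(-\Omega(k^{1/3}))$, which gives (P1). Property (P2) holds because $\pi<c$.

Sets disjoint from $X$ have value at most $4\Delta$. With probability $1-o(1)$ we have $|X|\ge k$, and then $\OPT\ge(k-\tau)/\pi=\Omega(k)$. By~\eqref{eq:hide}, every achievable ratio is $O(k^{-a/3})$. \qed

\end{document}
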